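\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ate}{\mathrm{ATE}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}

\title{From Local to Population Effects under Dynamic Stochastic Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Instrumental-variables estimands favor the people whom the instrument moves most. This paper asks how far that limitation can be undone by randomizing the instrument repeatedly for the same individuals. Each individual has a stable mean gain from treatment. Choices and untreated outcomes may display arbitrary state dependence, learning, feedback and common shocks. Suppose the instrument raises everyone's treatment probability by at least $\delta_t$ in period $t$. The distribution of gains is then identified throughout the model if and only if $\sum_t\delta_t=\infty$, whereas recovering a given person's gain requires $\sum_t\delta_t^2=\infty$. The main result determines the minimax error for the average treatment effect, for every sample size $n$, panel length $T$ and sequence $(\delta_t)$. It equals $e^{-\Lambda}$ up to a factor $e^{O(1+\sqrt\Lambda)}$, for an explicit $\Lambda$. With a constant weak instrument, consistent estimation in large samples is possible exactly when $\delta T\to\infty$ and $\delta^2T\log n\to\infty$, and root-$n$ estimation begins at $T\approx(3-2\sqrt2)\,\delta^{-2}\log n$. Without monotonicity these conditions become $\delta^2T\to\infty$ and $T\approx\delta^{-2}\log n$. Monotonicity is what allows more people to substitute for more periods.
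\end{abstract}

\section{Introduction}

A randomized encouragement identifies the average effect of treatment for compliers (Imbens and Angrist, 1994). When choice is stochastic, it identifies an average in which each person is weighted by the change in her treatment probability (DiNardo and Lee, 2011; Small et al., 2017; de Paula and Tamer, 2026). The stochastic view opens a possibility that the deterministic one closes. A patient who ignores today's reminder may heed tomorrow's, and a household that passes up one rebate may take the next. If everyone complies occasionally, repeating the experiment might reach the whole population.

De Paula and Tamer (2026) show that long panels identify how mean gains vary with treatment probabilities. They assume that each period repeats the same static choice problem, and that a person's choice is unrelated to her transitory outcome shocks. They leave open what remains identified under state dependence, serially correlated shocks and changing information. These features are hard to exclude: people form habits, tire of reminders and learn from their own outcomes. People also seek treatment on bad days, in which case comparing a person's treated and untreated periods is not enough and the instrument is needed even within person.

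This paper allows all of these features. It keeps two things: the instrument $Z_t$ is freshly randomized in every period, and each individual has a stable mean gain $\Delta$. The starting point is an identity. With $Z_t$ a fair coin and $A_t=(2Z_t-1)(2Y_t-1)$,
\begin{equation}\label{eq:double}
\E[\Delta]=\sum_{t=1}^T2^{t-1}\,\E\big[A_t\1\{D_s\ne Z_s\text{ for all }s<t\}\big]
+2^T\,\E\big[\Delta\1\{D_s\neq Z_s\text{ for all }s\le T\}\big].
\end{equation}
The first term of the sum is the usual reduced form. The people it misses are the noncompliers, half of whom reveal themselves by acting against their assignment. Doubling their weight lets them stand in for all noncompliers in the next experiment, and so on. If the instrument raises everyone's treatment probability by at least $\delta_t$, the remainder is at most $\prod_t(1-\delta_t)$ in absolute value.

The weights in \eqref{eq:double} are exponentially large, so the identity does not say what can be learned from a sample. That question is the main subject of the paper, which makes three contributions.

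First, it characterizes identification. If $\sum_t\delta_t=\infty$, the joint distribution of the gain and the whole observed path is identified under any dynamics. If the sum converges, even the average treatment effect (ATE) can fail to be identified.

Second, it determines the minimax error for the ATE in finite samples. Theorem~\ref{thm:main} gives upper and lower bounds with the same explicit exponent $\Lambda$, for all $n$, $T$ and $(\delta_t)$. The upper bound is attained by nonnegative weights that rise after disobedience and are capped along a moving boundary. The lower bound covers all estimators and comes from populations whose responsiveness adapts to their history. One consequence is that the ATE can be estimated consistently when $\delta^2T\to0$, although each person's own first stage is then statistically undetectable. Another is a sharp threshold in $T/\log n$ for root-$n$ estimation.

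Third, it measures the value of monotonicity. When the instrument pushes some people toward treatment and others away from it, the exponent becomes $\frac12\min\{\log n,-\sum_t\log(1-\delta_t^2)\}$. A larger cross section then does nothing to reduce the bias.

These results have several precedents. The one-period remainder in \eqref{eq:double} is the familiar source of width in the bounds of Manski (1990) and Balke and Pearl (1997). Chernozhukov et al.\ (2013) obtain panel bounds that can shrink geometrically under feedback, and \eqref{eq:double} is an instrumental-variables (IV) counterpart of their argument. Their treatment is exogenous given the individual effect and the past, and their rates concern identified sets. Chamberlain (2022) and Lee (2026) show that feedback destroys point identification of mean coefficients in short panels; see also Marx, Tamer and Tang (2024) and the survey by Bonhomme (2025). Murtazashvili and Wooldridge (2008) and Laage (2024) identify average coefficients with endogenous regressors, using restrictions on the first stage that are absent here. Sojitra and Syrgkanis (2024) study effects of treatment sequences for compliers, without stable gains. Our weights are relatives of the kappa weights of Abadie (2003) and Navjeevan, Pinto and Santos (2023).

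On the statistical side, Andrews and Armstrong (2017) show that a known first-stage sign permits unbiased estimation in a Gaussian IV model. The scale $\min\{T,\sqrt{T\log n}\}$ that appears below also governs the estimation of binomial mixtures (Tian, Kong and Valiant, 2017; Vinayak et al., 2019), where draws are independent given the type. We know of no earlier result that gives the identification boundary or the minimax exponent for an endogenous treatment with unrestricted choice dynamics.

\section{Dynamic Choices and Stable Gains}

We observe $n$ independent copies of a path $H_T=\{(Z_t,D_t,Y_t)\}_{t\le T}$, with $Z_t,D_t\in\{0,1\}$ and $Y_t\in[0,1]$. The individual index is suppressed. Let $(\cF_t)_{t\ge0}$ be increasing sigma-fields. The field $\cF_0$ contains the individual's type, including her mean gain $\Delta\in[-1,1]$. The field $\cF_t$ also contains $H_t$ and any latent states, such as beliefs, habits and past shocks.

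Given the realized past, period $t$ has potential choices $D_t(0),D_t(1)\in\{0,1\}$ and potential outcomes $Y_t(0),Y_t(1)\in[0,1]$. We observe $D_t=D_t(Z_t)$ and $Y_t=Y_t(D_t)$. The notation excludes a direct effect of the current instrument on the current outcome. Past instruments and treatments may affect both choices and outcomes.

\begin{assumption}[Re-randomization]\label{as:rand}
$Z_t$ is a fair coin, independent of $\cF_{t-1}$ and the period-$t$ potential choices and outcomes taken jointly.
\end{assumption}

\begin{assumption}[Stable gains]\label{as:gain}
$\E[Y_t(1)-Y_t(0)\mid\cF_{t-1},D_t(0),D_t(1)]=\Delta$ for all $t$.
\end{assumption}

A \emph{population} is any law satisfying both assumptions, and $\ate=\E[\Delta]$. Selection on $\Delta$ is unrestricted, as is selection on the current level $Y_t(0)$. Treatment probabilities and responsiveness are now stochastic processes:
\[
p_t(z)=\Pr\{D_t(z)=1\mid\cF_{t-1}\},\qquad r_t=p_t(1)-p_t(0).
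\]
The panel model of de Paula and Tamer (2026), with a re-randomized binary state and independent residual draws, is a special case in which $p_t(z)$ does not change over time.

\begin{definition}[Responsiveness floors]
Let $\delta=(\delta_t)_{t\le T}$ with $\delta_t\in[0,1)$. The one-sided model $\cM^+(\delta)$ consists of the populations with $r_t\ge\delta_t$ almost surely for all $t$. The two-sided model $\cM^\pm(\delta)$ consists of those with $\zeta r_t\geq\delta_t$ almost surely for all $t$, where $\zeta\in\{-1,1\}$ is an unobserved part of the type. The minimax errors are
\[
R_n^+(\delta)=\inf_{\hat\theta}\sup_{\cM^+(\delta)}\{\E(\hat\theta-\ate)^2\}^{1/2}
\]
and the analogous quantity $R_n^\pm(\delta)$.
\end{definition}

Define the reduced-form and first-stage scores
\[
A_t=(2Z_t-1)(2Y_t-1),\qquad B_t=(2Z_t-1)(2D_t-1).
\]
Thus $B_t=1$ if the individual obeys her assignment and $B_t=-1$ otherwise. Since $Y_t(D_t(1))-Y_t(D_t(0))=\{Y_t(1)-Y_t(0)\}\{D_t(1)-D_t(0)\}$, the assumptions give
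\begin{equation}\label{eq:basic}
\E[B_t\mid\cF_{t-1}]=r_t,\qquad \E[A_t\mid\cF_{t-1}]=\Delta r_t .
\end{equation}
All of the positive results rest on \eqref{eq:basic}. The negative results need examples, which will have binary outcomes. In them the $Z$-path is independent of the $(A,B)$-path, so the law of the latter determines the law of the data. Let $\nu$ be the law under which all $A_t$ and $B_t$ are independent fair signs. For $|\Delta|\le\frac12$ and $r\in[0,1]$, put
\[
\ell_t(r,\Delta)=\begin{cases}1-r&\text{if }B_t=-1,\\ 1+r+2r\Delta A_t&\text{if }B_t=1.\end{cases}
\]
This is affine in $r$, equals one at $r=0$, and is at least $1-r$.

\begin{lemma}[Full and depleted types]\label{lem:types}
Fix $|\Delta|\le\frac12$.
\begin{itemize}
\item[(a)] Any rule that chooses $r_t\in[0,1]$ as a function of the past $(A,B)$-path defines a population with gain $\Delta$, responsiveness $r_t$ and $\nu$-density $\prod_{s\le t}\ell_s(r_s,\Delta)$ at horizon $t$. The rule $r_t=\delta_t$ is called the \emph{full type}, and its density is denoted $L_t$.
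\item[(b)] Let $w\in(0,\frac12]$, and let $\tau$ be a stopping time of the $(A,B)$-path such that $(1-\delta_t)L_{t-1}\ge2w$ whenever $1\le t\le\tau$. Then $\cM^+(\delta)$ contains a \emph{depleted type} with gain $\Delta$ and density $L_t(1-w/L_{t\wedge\tau})/(1-w)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In period $t$ make the individual a complier with probability $r_t$, and an always-taker or a never-taker with probability $(1-r_t)/2$ each. Let $(Y_t(0),Y_t(1))$ be binary with means $(\frac{1-\Delta}2,\frac{1+\Delta}2)$, $(\frac12-\Delta,\frac12)$ and $(\frac12,\frac12+\Delta)$ in these three cases. Assumption~\ref{as:gain} holds. For either value of $Z_t$, a complier has $B_t=1$ and $\E[A_t]=\Delta$, while the other two cases together give uniform $(A_t,B_t)$. Hence $(A_t,B_t)$ has probability $\ell_t(r_t,\Delta)/4$.

(b) Take $r_t=\delta_tL_{t-1}/(L_{t-1}-w)$ for $t\le\tau$, and $r_t=\delta_t$ afterwards. The hypothesis gives $r_t\in[\delta_t,1]$. Because $\ell_t$ is affine in $r$, we have $(L_{t-1}-w)\ell_t(r_t,\Delta)=L_t-w$ for $t\le\tau$. Multiplying over periods gives the density.
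\end{proof}

Up to time $\tau$, depletion removes a mass $w$ of behavior that ignores the instrument. That behavior has law $\nu$ whatever the gain, so the data cannot reveal from which type it was removed.

\section{What Re-randomized Contrasts Identify}

Let $\phi\ge0$ be a function of $(B_1,\dots,B_T)$ with $\E_\nu\phi=1$, and let $\phi_t=\E_\nu[\phi\mid B_1,\dots,B_t]$. Since $B_t$ is binary, there is a function $\kappa_t$ of $(B_1,\dots,B_{t-1})$ such that
\[
\phi_t=\phi_{t-1}-\kappa_tB_t,\qquad\phi_0=1.
\]
This is the replication identity of a binomial tree (Cox, Ross and Rubinstein, 1979). If $\phi$ is nonincreasing in every coordinate, then $\kappa_t\geq0$. We evaluate these functions on the data and form
\[
\Theta=\sum_{t=1}^T\kappa_tA_t .
\]
Let $\hat\theta_\phi$ be the sample mean of $\Theta$ over the $n$ individuals.

\begin{lemma}[Bias and variance of weighted reduced forms]\label{lem:weights}
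In every population, $\E[\Theta]=\ate-\E[\Delta\phi]$ and
\[
\E(\hat\theta_\phi-\ate)^2\le(\E\phi)^2+\frac1n\Big\{2+2\E\phi^2+8\sum_t\E\kappa_t^2\Big\}.
\]
\end{lemma}

\begin{proof}
Write $\Theta=\Delta(1-\phi)+\sum_t\kappa_t(A_t-\Delta B_t)$. By \eqref{eq:basic}, the terms of the sum are martingale differences, bounded by $2|\kappa_t|$. This gives the mean. The bound on $\E\Theta^2$ follows from $(x+y)^2\le2x^2+2y^2$ and $(1-\phi)^2\le1+\phi^2$.
\end{proof}

The bias bound $\E\phi$ is observable. The interval $\E\Theta\pm\E\phi$ therefore contains the ATE whether or not any floor is correct. The choice $\phi=\prod_t(1-B_t)$ gives \eqref{eq:double}. Applying it from later starting dates gives much more.

\begin{theorem}[The distribution of gains]\label{thm:id}
Let $T=\infty$.
\begin{itemize}
\item[(a)] Suppose that, for every $t\ge0$,
\begin{equation}\label{eq:obs}
2^{u-t}\Pr(B_{t+1}=\dots=B_u=-1)\to0\qquad\text{as }u\to\infty .
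\end{equation}
Then all populations with this law of $H_\infty$ have the same joint law of $(\Delta,H_\infty)$.
\item[(b)] Condition \eqref{eq:obs} holds if $r_t\ge\tilde\delta_t\geq0$ for $\cF_0$-measurable floors with $\sum_t\tilde\delta_t=\infty$ almost surely. In particular, it holds throughout $\cM^+(\delta)$ if $\sum_t\delta_t=\infty$.
\item[(c)] If $\sum_t\delta_t<\infty$, then $\cM^+(\delta)$ contains two populations with the same law of $H_\infty$ and different ATEs.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $\pi_{t,u}=\prod_{s=t+1}^u(1-B_s)$, so that $\E\pi_{t,u}$ is the left side of \eqref{eq:obs}. We have $1=\sum_{s=t+1}^u\pi_{t,s-1}B_s+\pi_{t,u}$. For bounded measurable $g$ and an integer $k\ge0$, \eqref{eq:basic} then gives
\[
\E[\Delta^{k+1}g(H_t)]=\sum_{s=t+1}^u\E\big[\Delta^kg(H_t)\pi_{t,s-1}A_s\big]+\E\big[\Delta^{k+1}g(H_t)\pi_{t,u}\big].
\]
The last term vanishes as $u\to\infty$ in every population with the given law of $H_\infty$. Each other term is the expectation of $\Delta^k$ times a bounded function of a finite history. By induction on $k$, all such expectations are identified. They determine the joint law because $\Delta$ is bounded.

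(b) Iterating \eqref{eq:basic} gives $\E\pi_{t,u}\le\E\prod_{s=t+1}^u(1-\tilde\delta_s)$, which tends to zero by dominated convergence.

(c) Let $2w=\prod_t(1-\delta_t)>0$. Lemma~\ref{lem:types}(b) applies with $\tau=\infty$. Consider gains $0$ and $\frac12$, with full densities $L^0_t$ and $L^1_t$. Mix the full type of one gain with the depleted type of the other, in proportions $1:1-w$. Whichever gain is depleted, the density at every horizon is $(L_t^0+L_t^1-w)/(2-w)$. The two ATEs differ by $w/\{2(2-w)\}$.
\end{proof}

\begin{remark}[The effect--propensity schedule]\rm
Under \eqref{eq:obs}, the data identify the share of people whose mean gain is negative. They also identify
\[
\E[p_t(z)\mid\Delta,H_{t-1}]=\Pr(D_t=1\mid\Delta,H_{t-1},Z_t=z),
\]
and hence the weight $\E[r_t\mid\Delta]$ that each period's Wald estimand places on each value of the gain. Long-run averages of $p_t(z)$, when they exist, equal observed treatment frequencies by the martingale strong law, so their joint law with $\Delta$ is identified too. Nothing finer about $p_t(z)$ can be expected in general, because replacing $\cF_t$ by $\sigma(\Delta,H_t)$ preserves the assumptions, the one-sided floors $\delta_t$ and the data. For responsive populations, this answers the question left open by de Paula and Tamer (2026).
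\end{remark}

\section{How Long a Panel Must Be}

From now on $T$ is finite unless stated otherwise. For $a\in[0,1]$ and $d\in[0,1)$, define
\[
h(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a),\qquad
\lambda(a,d)=a\artanh d-\tfrac12\log(1-d^2).
\]
The function $h$ is convex, with $h'=\artanh$, $h(1)=\log2$ and $a^2/2\le h(a)\le a^2$. For a vector $a\in[0,1]^T$, let
\[
U_t(a)=\sum_{s\le t}h(a_s),\qquad V_t(a)=\sum_{s\le t}\lambda(a_s,\delta_s).
\]
The number $a_t$ will measure how strongly the weights react to disobedience in period $t$. Suitably capped weights have bias of about $e^{-V_T}$ and variance of about $\max_te^{U_t-V_t}$. Balancing the two leads to
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda_n(\delta)=\max_{a\in[0,1]^T}\ \min\Big\{V_T(a),\ \min_{0\le t\le T}\tfrac12\big[\log n+V_t(a)-U_t(a)\big]\Big\}.
\end{equation}
This is a concave program, and $0\le\Lambda\le\frac12\log n$. A maximizer can be chosen with $a_t\ge\delta_t$ for all $t$, since raising $a_t$ up to $\delta_t$ raises $\lambda$ and lowers $h-\lambda$.

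\begin{theorem}[Minimax error under one-sided responsiveness]\label{thm:main}
For all $n\ge1$, $T\ge1$ and $\delta\in[0,1)^T$,
\[
\frac{e^{-\Lambda}}{650\sqrt{1+\Lambda}}\ \le\ R_n^+(\delta)\ \le\ 48\,e^{-\Lambda+8\sqrt\Lambda}.
\]
Thus, along any sequence of designs, $R_n^+\to0$ if and only if $\Lambda\to\infty$, and in that case $\log(1/R_n^+)/\Lambda\to1$.
\end{theorem}

The next two subsections prove the two bounds. The third draws out their consequences.

\subsection{The Upper Bound: Capping the Weights}

The natural compromise between the reduced form and \eqref{eq:double} is $\phi=\prod_t(1-a_tB_t)$. Its variance is inflated by rare paths that do little to reduce the bias. We cut these paths off with a moving boundary, a device familiar from branching processes (Bramson, 1978). The boundary is imposed in a way that keeps $\phi$ monotone, which protects the estimator against adaptive responsiveness.

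\begin{proposition}[Capped weights]\label{prop:cap}
Let $a_t\in[\delta_t,1)$ for all $t$, let $\eps\in(0,1]$, and put
\[
W=\max_{0\le t\le T}\exp\{(1+3\eps)U_t-(1-\eps)V_t\}.
\]
There is a $\phi$ with $\kappa_t\ge0$ such that, throughout $\cM^+(\delta)$,
\[
\{\E(\hat\theta_\phi-\ate)^2\}^{1/2}\le16e^{4/\eps}\big\{e^{-(1-\eps)V_T}+\sqrt{W/n}\big\}.
\]
\end{proposition}

\begin{proof}
Define
\[
M_t=\prod_{s\le t}(1-a_sB_s),\quad L_t=\prod_{s\le t}(1+\delta_sB_s),\quad
\bar M_t=e^{(1+2\eps)U_t+3/\eps},\quad\bar L_t=e^{-(1-\eps)V_t+3/\eps},
\]
and
\[
\Psi=\1\{L_t\le\bar L_t\text{ for all }t\}\cdot\min\Big\{M_T,\ \min_{0\le t\le T}\bar M_t\,\frac{M_T}{M_t}\Big\},\qquad\phi=\frac{\Psi}{\E_\nu\Psi}.
\]
The indicator and each term of the minimum are nonincreasing in every $B_s$. Hence $\kappa_t\ge0$.

\emph{Normalization.} Let $Q$ have density $M_T$ with respect to $\nu$. Under $Q$ the $B_t$ are independent with means $-a_t$. The inequality $x\le\sinh x$ gives $(1-a^2)\artanh^2a\le a^2$. Therefore $\log(1-a_tB_t)$ has mean $h(a_t)$ and variance at most $2h(a_t)$. Likewise, $\log(1+\delta_tB_t)$ has mean $-\lambda(a_t,\delta_t)$ and variance
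\[
(1-a_t^2)\artanh^2\delta_t\le\delta_t^2\le\lambda(a_t,\delta_t),
\]
where both inequalities use $a_t\ge\delta_t$.

The inequality of Dubins and Savage (1965) states that a martingale $S_t$ with $S_0=0$ and conditional increment variances $v_t$ satisfies
\[
\Pr\Big(S_t\ge x+\eps\sum_{s\le t}v_s\text{ for some }t\Big)\le\frac1{1+\eps x}\qquad(x,\eps>0).
\]
Apply it with $x=3/\eps$ to the centered versions of $\log M_t$ and $\log L_t$. With $Q$-probability at least $\frac12$, we have $M_t\le\bar M_t$ and $L_t\le\bar L_t$ for all $t$. On that event $\Psi=M_T$, so $\E_\nu\Psi\ge\frac12$. Since $M_T/M_t$ has conditional $\nu$-mean one,
\begin{equation}\label{eq:envelope}
\phi_t\le2\min\{M_t,\bar M_t\}\1\{L_t\le\bar L_t\}.
\end{equation}

\emph{Bias.} Now take any population in $\cM^+(\delta)$. The ratio $(1-a_tB_t)/(1+\delta_tB_t)$ is nonincreasing in $B_t$, and has mean one when $B_t$ has mean $\delta_t$. Since $r_t\ge\delta_t$, the process $M_t/L_t$ is a supermartingale. By \eqref{eq:envelope},
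\begin{equation}\label{eq:mt}
m_t\equiv\E\phi_t\le2\bar L_t\,\E[M_t/L_t]\le2\bar L_t .
\end{equation}

\emph{Variance.} We have $\E[\kappa_tr_t]=m_{t-1}-m_t$, with $\kappa_tr_t\ge0$, and
\begin{equation}\label{eq:square}
\kappa_t^2=\phi_t^2-\phi_{t-1}^2+2\phi_{t-1}\kappa_tB_t .
\end{equation}
Using $\phi_t\le2\bar M_t$ and summing by parts,
\[
\E\phi^2+\sum_t\E\kappa_t^2\le4\bar M_Tm_T+4\sum_t\bar M_{t-1}(m_{t-1}-m_t)
=4\bar M_0+4\sum_t(\bar M_t-\bar M_{t-1})m_t .
\]
Next, $\bar M_t-\bar M_{t-1}\le3(U_t-U_{t-1})\bar M_t$ and $\bar M_t\bar L_t\le e^{6/\eps}We^{-\eps U_t}$. Also $\sum_t(U_t-U_{t-1})e^{-\eps U_t}\le1/\eps\le e^{1/\eps}$. With \eqref{eq:mt} and $W\ge1$, the last display is thus at most $28e^{7/\eps}W$. Lemma~\ref{lem:weights} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $\Lambda<9$, the estimator $0$ suffices. Otherwise let $\eps=\Lambda^{-1/2}\le\frac13$, and let $a\ge\delta$ be a maximizer in \eqref{eq:Lambda}. Use only the periods up to the first $T'$ with $V_{T'}(a)\ge\Lambda$. Apply Proposition~\ref{prop:cap} with $a'=(1-3\eps)a+3\eps\delta$, and write primes for quantities evaluated at $a'$.

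Since $\lambda$ is affine in $a$ and nonnegative, $V'_{T'}\ge(1-3\eps)\Lambda$. Since $h-\lambda$ is convex in $a$ and $h(d)-\lambda(d,d)=\log(1-d^2)\le0$,
\[
U'_t-V'_t\le(1-3\eps)(U_t-V_t)\le(1-3\eps)(\log n-2\Lambda).
\]
For $t<T'$ we have $V'_t\le V_t<\Lambda$, so
\[
(1+3\eps)U'_t-(1-\eps)V'_t=(1+3\eps)(U'_t-V'_t)+4\eps V'_t\le\log n-2\Lambda+4\eps\Lambda .
\]
Period $T'$ adds at most $2\log2$ to the left side. The error is therefore at most
\[
16e^{4/\eps}\big\{e^{-\Lambda+4\eps\Lambda}+2e^{-\Lambda+2\eps\Lambda}\big\}\le48e^{-\Lambda+8\sqrt\Lambda}.\qedhere
\]
\end{proof}

\subsection{The Lower Bound: Least Favorable Dynamics}

We use Le Cam's two-point method in the following form. Suppose two populations have ATEs that differ by $g$, and their laws of $H_T$ have $\chi^2$-divergence at most $1/(4n)$. The two sample laws then have total variation distance at most $\frac12(e^{1/4}-1)^{1/2}<\frac34$. The two mean squared errors of any estimator sum to at least $\frac14\cdot\frac{g^2}2$, so the minimax error is at least $g/4$.

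As a first application, mix full types with gains $0$ and $\frac12$, giving the second a share of either $\frac12$ or $\frac12+\frac1{4\sqrt n}$. The divergence is $1/(4n)$ even if gains are observed. Hence
\begin{equation}\label{eq:param}
R_n^\pm(\delta)\ge R_n^+(\delta)\ge\frac1{32\sqrt n}.
\end{equation}

For the theorem we deplete a larger mass than Theorem~\ref{thm:id}(c) permits. Depletion must then stop along some paths, which makes the two populations distinguishable. The dual of \eqref{eq:Lambda} tells us where to stop so that this is hardest to detect.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
\emph{Step 1: duality.} The $T+2$ functions inside the minimum in \eqref{eq:Lambda} are continuous and concave in $a$. By the minimax theorem (Sion, 1958), $\Lambda$ is the minimum, over probability weights $(\pi_*,\pi_0,\dots,\pi_T)$, of the maximum over $a$ of their weighted sum. Here $\pi_*$ is the weight on $V_T$. By continuity, we can choose strictly positive weights for which this maximum is at most $\Lambda+1$. For $0\le s\le T$, put
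\[
\theta_s=\tfrac12\sum_{t\ge s}\pi_t,\qquad q_s=1+\pi_*/\theta_s .
\]
Then $1<q_0\le\dots\le q_T$ and $\theta_0(1+q_0)=1$. The weighted sum equals
\[
\theta_0\log n+\sum_{s=1}^T\theta_s\{q_s\lambda(a_s,\delta_s)-h(a_s)\}.
\]
Since $\max_{a\in[0,1]}\{ax-h(a)\}=\log\cosh x$ for $x\ge0$, the maximum of the expression in braces is $\log\psi_s$, where
\[
\psi_s=\tfrac12\{(1+\delta_s)^{-q_s}+(1-\delta_s)^{-q_s}\}\ge1.
\]
Dividing by $\theta_0$ and using $\theta_s/\theta_0=(q_0-1)/(q_s-1)$ gives
\begin{equation}\label{eq:dual}
\log n+(q_0-1)\sum_{s=1}^T\frac{\log\psi_s}{q_s-1}\le(1+q_0)(\Lambda+1).
\end{equation}

\emph{Step 2: two gains.} Let $\eta=1/(2\sqrt{1+\Lambda})$. For $j\in\{0,1\}$, let $\ell_t^j=\ell_t(\delta_t,j\eta)$ and $L_t^j=\prod_{s\le t}\ell_s^j$. We claim that
\begin{equation}\label{eq:moment}
\E_\nu\big[(\ell_s^j)^{-q_s}\big]\le\psi_s^{1+2\eta^2}.
\end{equation}
For $j=0$ the left side is $\psi_s$. For $j=1$ it is $\psi_s+\frac12F(1+\delta_s,2\eta\delta_s)$, where
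\[
F(x,u)=\tfrac12\{(x+u)^{-q_s}+(x-u)^{-q_s}\}-x^{-q_s}=\sum_{k\ge1}c_ku^{2k}x^{-q_s-2k},\qquad c_k>0.
\]
As $2\eta\le1$, we have $F(1+\delta_s,2\eta\delta_s)\le4\eta^2F(1,\delta_s)=4\eta^2(\psi_s-1)$. The left side of \eqref{eq:moment} is thus at most $1+(1+2\eta^2)(\psi_s-1)$, and Bernoulli's inequality gives the claim.

\emph{Step 3: where to stop.} Define
\[
2w=e^{-\Lambda-3},\qquad x_t^j=\frac{2w}{L_t^j},\qquad x_t=\max_jx_t^j,\qquad
\gamma_t=\exp\Big\{-(1+2\eta^2)\sum_{s>t}\frac{\log\psi_s}{q_s-1}\Big\}\le1 .
\]
Let $\tau$ be the first $t\in\{0,\dots,T-1\}$ with $x_t>\min\{\gamma_t,1-\delta_{t+1}\}$, and let $\tau=T$ if there is none. Then $\tau$ satisfies the hypothesis of Lemma~\ref{lem:types}(b) for both gains, and $x_\tau\le1$. Consider
\[
J_t=\sum_{j=0}^1x_t^j\,(x_t^j/\gamma_t)^{q_t-1}.
\]
If $t<T$ and $x_t\le\gamma_t$, then \eqref{eq:moment} and $q_{t+1}\ge q_t$ give
\begin{equation}\label{eq:super}
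\E_\nu[J_{t+1}\mid\text{path up to }t]\le\sum_jx_t^j\,(x_t^j/\gamma_t)^{q_{t+1}-1}\le J_t .
\end{equation}
So $J_{t\wedge\tau}$ is a $\nu$-supermartingale.

We next show that $x_\tau\le2J_\tau$ on $\{\tau<T\}$. This is immediate if $x_\tau>\gamma_\tau$. Otherwise $1-\delta_{\tau+1}<x_\tau\le\gamma_\tau$. With $\nu$-probability $\frac12$ we then have $B_{\tau+1}=-1$, in which case $x_{\tau+1}>1\geq\gamma_{\tau+1}$ and $J_{\tau+1}\ge x_{\tau+1}\ge x_\tau$. By \eqref{eq:super}, $J_\tau\ge x_\tau/2$. It follows that $\E_\nu[x_\tau\1\{\tau<T\}]\le2J_0=4(2w)^{q_0}\gamma_0^{1-q_0}$. Using \eqref{eq:dual} and $(1+2\eta^2)(\Lambda+1)=\Lambda+\frac32$,
\begin{equation}\label{eq:cost}
2wn\,\E_\nu[x_\tau\1\{\tau<T\}]\le4\exp\big\{(1+q_0)\big(\Lambda+\tfrac32+\log(2w)\big)\big\}\le4e^{-3}.
\end{equation}

\emph{Step 4: two populations.} Population $j$ mixes the full type with gain $j\eta$ and the depleted type with gain $(1-j)\eta$, in proportions $1:1-w$. Both populations lie in $\cM^+(\delta)$, and their ATEs differ by $\eta w/(2-w)\ge\eta w/2$. Their densities are
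\[
f_j=\frac{L_T^0+L_T^1-\frac12x_\tau^{1-j}L_T^{1-j}}{2-w}\ \ge\ \frac{L_T^0+L_T^1}{2(2-w)} .
\]
The densities agree on $\{\tau=T\}$, where $x_\tau^jL_T^j=2w$ for both $j$. Use $(u-v)^2\le u^2+v^2$ for $u,v\ge0$, the bound $2(2-w)\ge3$, and optional stopping for the $\nu$-martingales $L_t^j$:
\[
\E_\nu\frac{(f_1-f_0)^2}{f_0}\le\frac13\sum_j\E_\nu\big[(x_\tau^j)^2L_T^j\1\{\tau<T\}\big]
=\frac{2w}3\sum_j\E_\nu\big[x_\tau^j\1\{\tau<T\}\big].
\]
By \eqref{eq:cost}, this is at most $8e^{-3}/(3n)<1/(4n)$. Hence
\[
R_n^+(\delta)\ge\frac{\eta w}8=\frac{e^{-\Lambda-3}}{32\sqrt{1+\Lambda}},
\]
and $32e^3<650$.
\end{proof}

\subsection{Trading Periods for People}

Up to constant factors, $\Lambda$ has a simple form. Define
\[
K_n(\delta)=\max\Big\{\sum_ta_t\delta_t:\ a\in[0,1]^T,\ \sum_ta_t^2\le\log n\Big\}.
\]
This norm interpolates between $(\sum_t\delta_t^2)^{1/2}$, its value when $\log n=1$, and $\sum_t\delta_t$, its value for large $n$. It is known to govern the tails of weighted sums of random signs (Montgomery-Smith, 1990).

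\begin{corollary}[Consistency]\label{cor:K}
If $n\ge2$ and all $\delta_t\le\frac12$, then
\[
\tfrac38\min\{K_n,\log n\}\le\Lambda\le4\min\{K_n,\log n\}.
\]
With a constant floor, $K_n=\delta\min\{T,\sqrt{T\log n}\}$. In that case $R_n^+\to0$ if and only if $n\to\infty$, $\delta T\to\infty$ and $\delta^2T\log n\to\infty$.
\end{corollary}

\begin{proof}
If $a$ attains $K_n$, then $U_T(a/2)\le\frac14\log n$ and $V_T(a/2)\ge K_n/2$. This gives the first inequality.

For the second, take a maximizer $a\ge\delta$ in \eqref{eq:Lambda}. Then $\lambda(a_t,\delta_t)\le2a_t\delta_t$, so $V_T\le2K_n\max\{1,\|a\|_2/\sqrt{\log n}\}$. Also $\|a\|_2^2\le2U_T\le2(\log n+V_T)$. If $V_T\le\log n$, these give $\Lambda\le V_T\le4K_n$. If $V_T>\log n$, they give $\log n\le\sqrt{V_T\log n}\le4K_n$. Since $\Lambda\le\frac12\log n$, the inequality follows in both cases.
\end{proof}

A person's own first stage is detectable only when $T$ is of order $\delta^{-2}$ or more. Corollary~\ref{cor:K} shows that the population requirement is smaller by a factor $\log n$, until it reaches the identification limit $\delta^{-1}$. The exact exponent locates a second threshold.

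\begin{corollary}[The root-$n$ threshold]\label{cor:root}
For a constant floor $\delta\in(0,1)$, write $\lambda(a)=\lambda(a,\delta)$. Then
\begin{equation}\label{eq:const}
\Lambda=\max_{a\in[0,1]}\min\big\{T\lambda(a),\ \tfrac12\log n,\ \tfrac12[\log n+T\lambda(a)-Th(a)]\big\}.
\end{equation}
Let $\bar a=\max\{a\in[0,1]:h(a)\le\lambda(a)\}$ and $c^+(\delta)=1/\{2\lambda(\bar a)\}$. Fix $\delta$, and suppose $T/\log n\to c$.
\begin{itemize}
\item[(a)] If $c>c^+(\delta)$, then $R_n^+$ is of exact order $n^{-1/2}$.
\item[(b)] If $c<c^+(\delta)$, then $\sqrt n\,R_n^+$ grows at least as a positive power of $n$.
\end{itemize}
Moreover, $\delta^2c^+(\delta)\to3-2\sqrt2$ as $\delta\to0$.
\end{corollary}

\begin{proof}
In \eqref{eq:Lambda}, keep only $t=0$ and $t=T$, and replace the $a_t$ by their average. This shows that $\Lambda$ is at most the right side of \eqref{eq:const}. Constant vectors attain that bound, because $V_t-U_t$ is then linear in $t$.

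Since $h-\lambda$ is convex and is negative on $[0,\delta]$, it is negative on $[\delta,\bar a)$, and $\bar a>\delta$. In case (a), choose $a\in[\delta,\bar a)$ and $\eps>0$ with $(1-\eps)c\lambda(a)>\frac12$ and $(1+3\eps)h(a)\le(1-\eps)\lambda(a)$. Then $W=1$ in Proposition~\ref{prop:cap}, and the error is $O(n^{-1/2})$. The matching lower bound is \eqref{eq:param}.

In case (b), $\Lambda/\log n$ converges to $\max_a\min\{c\lambda,\frac12,\frac12(1+c\lambda-ch)\}$. The first entry is below $\frac12$ for $a\le\bar a$, and the last is below $\frac12$ for $a>\bar a$. By compactness the limit is below $\frac12$, and Theorem~\ref{thm:main} applies.

Finally, $h(a)\ge a^2/2$ implies $\bar a=O(\delta)$ as $\delta\to0$. So $\bar a/\delta$ tends to the positive root of $x^2/2=x+\frac12$, which is $1+\sqrt2$. Hence $2\lambda(\bar a)/\delta^2\to3+2\sqrt2=(3-2\sqrt2)^{-1}$.
\end{proof}

A common floor may seem demanding. The theorem also gives the rate when floors differ across people, are unknown, and come arbitrarily close to zero.

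\begin{corollary}[Heterogeneous floors]\label{cor:het}
Fix $\alpha>0$. Consider the populations with $r_t\ge\tilde\delta$ for all $t$, where $\tilde\delta\in[0,1]$ is part of the type and $\Pr(\tilde\delta<u)\le u^\alpha$ for all $u>0$. Let $n\ge3$ and $N=\min\{T,\sqrt{T\log n}\}$, and suppose $N^\alpha\le n^{3/8}$. Up to constants depending only on $\alpha$, the minimax error is $N^{-\alpha}$. It is attained, without knowledge of $\alpha$, by the sample mean of
\[
\sum_{t=1}^TaA_t\prod_{s<t}(1-aB_s),\qquad a=\frac{N}{2T}.
\]
\end{corollary}

\begin{proof}
This statistic is $\Theta$ for $\phi=\prod_t(1-aB_t)$. We have
\[
\E\phi\le\E e^{-\tilde\delta N/2}\le\Gamma(1+\alpha)(2/N)^\alpha.
\]
Since $\E[(1-aB_t)^2\mid\cF_{t-1}]\le1+a^2$, both $\E\phi^2$ and $\sum_t\E\kappa_t^2$ are at most $(1+a^2)^T\le n^{1/4}$. Lemma~\ref{lem:weights} bounds the error by a constant times $N^{-\alpha}+n^{-3/8}$.

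For the lower bound, take the two populations of Step 4 with the constant floor $u=1/(2N)$. Here $\Lambda\le2$ by Corollary~\ref{cor:K}, so their ATEs differ by at least a universal constant. Give each of them share $u^\alpha$, and fill the remaining share with a type that has $r_t=1$ and $\Delta=0$. Both mixtures belong to the class, and mixing with a common law does not increase the $\chi^2$-divergence. The minimax error is therefore at least a constant times $u^\alpha$.
\end{proof}

\section{Monotonicity and the Value of the Cross Section}

De Paula and Tamer (2026) observe that an instrument which sharpens information moves each person toward the option she already favors. Responsiveness then has different signs for different people, as in $\cM^\pm(\delta)$. Rewarding disobedience no longer works, since a run of disobedience may come from someone who responds strongly in the opposite direction. The next result shows that the right exponent is \eqref{eq:Lambda} with $a$ forced to be zero. Let
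\[
V=-\tfrac12\sum_{t\le T}\log(1-\delta_t^2),\qquad\Lambda^\pm=\min\{V,\tfrac12\log n\}.
\]

\begin{theorem}[Minimax error under two-sided responsiveness]\label{thm:two}
There is a universal constant $C$ such that, for all $n$, $T$ and $\delta\in[0,\frac12]^T$,
\[
\frac{e^{-\Lambda^\pm}}{C(1+\Lambda^\pm)}\le R_n^\pm(\delta)\le Ce^{-\Lambda^\pm+C\sqrt{\Lambda^\pm}} .
\]
Moreover, whenever $V<\infty$, including when $T=\infty$, the model $\cM^\pm(\delta)$ contains two populations with the same law of $H_T$ whose ATEs differ by at least $e^{-V}/\{C(1+V)\}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $S=\sum_tB_t\artanh\delta_t$ and $\sigma^2=\sum_t\artanh^2\delta_t\le3V$. Take
\[
\phi=\frac{\1\{|S|\le2\sigma\}}{\nu(|S|\le2\sigma)},
\]
whose denominator is at least $\frac34$ by Chebyshev's inequality. Given $\zeta=1$, the process $\prod_{s\le t}(1+\delta_sB_s)^{-1}$ is a supermartingale with terminal value $e^{V-S}$. Hence $\Pr(S\le2\sigma\mid\zeta=1)\le e^{2\sigma-V}$. The case $\zeta=-1$ is symmetric, so $\E\phi\le\frac43e^{2\sigma-V}$.

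The numerator of $\phi$ is $\1\{S\le2\sigma\}-\1\{S<-2\sigma\}$, a difference of nonincreasing indicators. For either indicator, form $\phi_t\in[0,1]$ and $\kappa_t\ge0$ as before, without normalizing. Given $\zeta$, the products $\kappa_tr_t$ all have the same sign, and their conditional expectations sum to at most one in absolute value. By \eqref{eq:square}, $\sum_t\E\kappa_t^2\le3$ for each indicator. Lemma~\ref{lem:weights} now gives
\begin{equation}\label{eq:twoupper}
R_n^\pm(\delta)\le C\big(e^{-V+2\sqrt{3V}}+n^{-1/2}\big).
\end{equation}
The stated bound follows, because $-V+2\sqrt{3V}$ is bounded above and is decreasing for $V\ge3$.

\emph{Lower bound.} By \eqref{eq:param}, it suffices to prove the last assertion. Let $\eta=1/\{8(1+V)\}$ and $\rho=1-2\eta$. Behavior will be driven by latent signs $X_t$, with $X_t$ included in $\cF_t$.

For a gain $\Delta\in\{0,\eta\}$, put $\Delta'=\rho\Delta/(1-\rho)$. With probability $\rho$, the individual is a complier if $X_t=1$ and a defier if $X_t=-1$, and her binary potential outcomes have means $(\frac{1-\Delta}2,\frac{1+\Delta}2)$. With probability $\eta$ she is an always-taker with $\E Y_t(1)=\frac{1-\Delta'}2$, and with probability $\eta$ a never-taker with $\E Y_t(0)=\frac{1+\Delta'}2$. In these two cases the other mean is set to make the gain $\Delta$, which is feasible because $\Delta'+2\Delta\le1$. Then $r_t=\rho\,\E[X_t\mid\cF_{t-1}]$. Given $X_t$ and either value of $Z_t$, the pair $(A_t,B_t)$ has probability
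\[
\tfrac\rho4(1+X_tB_t)(1+\Delta A_tB_t)+\tfrac{1-\rho}4(1-\Delta'A_tB_t)=\tfrac14\{1+\rho X_t(B_t+\Delta A_t)\}.
\]
Thus independent fair $X_t$ generate $\nu$ for either gain.

Let $d_t=\delta_t/\rho\le\frac23$, $\Pi=\prod_t(1-d_t^2)^{1/2}$ and $S'=\sum_tX_t\artanh d_t$. Relative to fair signs, $\Pi e^{\pm S'}$ is the density of independent $X_t$ with means $\pm d_t$. This also holds for $T=\infty$ by Kakutani's (1948) theorem: infinite products of equivalent factors with summable squared Hellinger distances are equivalent, and the density is the limit of the finite products.

Define $k(x)=1/(2\cosh x)$, $G_1(x)=1+k(\min\{x,0\})$ and $G_0=G_1-k$. Both $G_0$ and $G_1$ are nondecreasing, with values in $[1,\frac32]$. Consider the measures on $X$-paths with densities
\[
\mu_j=\Pi e^{S'}G_j(S')+\Pi e^{-S'}G_j(-S'),\qquad j\in\{0,1\}.
\]
Assign $\zeta=1$ to the first summand and $\zeta=-1$ to the second. Tilting independent signs by a positive nondecreasing function can only raise the conditional mean of each sign given its predecessors. Hence $\zeta r_t\ge\rho d_t=\delta_t$ in every component.

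Now $\mu_1-\mu_0=\Pi$, a constant, and the total mass of $\mu_0$ is at most $3$. Form one population by attaching gain $\eta$ to $\mu_1$ and gain $0$ to $\mu_0$, and normalizing. Form the other by exchanging the gains. They differ only in the gain attached to a mass $\Pi$ of fair $X$-paths, so their observable laws coincide. Their ATEs differ by at least $\eta\Pi/7$.

Finally, the function $-\log(1-x^2)$ has elasticity at most $4$ on $(0,\frac23]$. So $-\log\Pi\le\rho^{-4}V\le V+C$, which gives the assertion.
\end{proof}

With a constant floor, consistency now requires $\delta^2T\to\infty$ however large $n$ is. By \eqref{eq:twoupper} and the lower bound, the root-$n$ threshold for $T/\log n$ is $c^\pm(\delta)=-1/\log(1-\delta^2)$. For weak instruments, monotonicity shortens the required panel by the factor $3+2\sqrt2\approx5.83$. Table~\ref{tab:c} gives some values.

\begin{table}[h]
\centering
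\begin{tabular}{lcccc}
\toprule
Floor $\delta$&0.1&0.2&0.3&0.5\\
\midrule
One-sided, $c^+(\delta)$&17.2&4.3&1.9&0.72\\
Two-sided, $c^\pm(\delta)$&99.5&24.5&10.6&3.48\\
\bottomrule
\end{tabular}
\caption{Asymptotic thresholds in $T/\log n$ for root-$n$ estimation of the ATE.}
\label{tab:c}
\end{table}

The same contrast appears in identification.

\begin{corollary}[Individual gains and population gains]\label{cor:ind}
Let $T=\infty$ and $\delta_t\le\frac12$ for all $t$.
\begin{itemize}
\item[(a)] If $\sum_t\delta_t^2=\infty$, then $\sum_{s\le t}\delta_sA_s\big/\sum_{s\le t}\delta_sB_s\to\Delta$ almost surely throughout $\cM^\pm(\delta)$.
\item[(b)] If $\sum_t\delta_t^2<\infty$, the ATE is not identified throughout $\cM^\pm(\delta)$, and no function of $H_\infty$ equals $\Delta$ almost surely throughout $\cM^+(\delta)$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Let $I_t=\sum_{s\le t}\delta_s^2$. By the martingale strong law, $\sum_{s\le t}\delta_s(A_s-\Delta B_s)$ and $\sum_{s\le t}\delta_s(B_s-r_s)$ are both $o(I_t)$ almost surely. Since $|\sum_{s\le t}\delta_sr_s|\ge I_t$, the claim follows.

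(b) The first statement is in Theorem~\ref{thm:two}. For the second, the full types with gains $0$ and $\frac12$ have product laws whose factors are equivalent, with squared Hellinger distances $O(\delta_t^2)$. By Kakutani's theorem the two laws are equivalent.
\end{proof}

Consider a reminder whose force fades as $\delta_t=t^{-3/4}/2$. Even an infinite record need not reveal a given person's gain. If the reminder pushes everyone in the same direction, the whole distribution of gains is nonetheless identified, by Theorem~\ref{thm:id}. If the direction varies across people, even its mean can fail to be identified.

\section{Conclusion}

Under stochastic choice, the local nature of IV is a matter of degree, and repeated randomization reduces it at a rate that can be calculated. Neither stationary choice probabilities nor exogenous treatment within person is needed. Under one-sided responsiveness, the distribution of gains is identified when the floors have a divergent sum, and the best attainable error for the ATE has exponent $\Lambda$. Without a common direction of response, the floors enter only through their squares.

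The assumptions have costs. A floor that holds after every history excludes treatments that become permanent. Stable gains exclude selection on transitory gains and concern the contemporaneous effect of treatment. If gains are not stable, the capped estimator still has an interpretation when $r_t>0$. It averages each individual's period-specific Wald ratios with nonnegative weights $\kappa_tr_t$, whose expected total for each type is $1-\E[\phi\mid\cF_0]$. Every type is then represented almost equally, though not every period.

Three questions remain open. The capped weights use the floors, and we have not shown that the exact exponent can be attained without knowing them. The bounds in Theorem~\ref{thm:main} match in the exponent, but not up to a constant factor. Finally, the distribution of gains is identified under the same condition as its mean, but its minimax rate is not determined here.

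\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics} 113, 231--263.

Andrews, I. and T. B. Armstrong (2017). Unbiased instrumental variables estimation under known first-stage sign. \emph{Quantitative Economics} 8, 479--503.

Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association} 92, 1171--1176.

Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

Bramson, M. (1978). Maximal displacement of branching Brownian motion. \emph{Communications on Pure and Applied Mathematics} 31, 531--581.

Chamberlain, G. (2022). Feedback in panel data models. \emph{Journal of Econometrics} 226, 4--20.

Chernozhukov, V., I. Fern\'andez-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.

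Cox, J. C., S. A. Ross and M. Rubinstein (1979). Option pricing: A simplified approach. \emph{Journal of Financial Economics} 7, 229--263.

de Paula, \'A. and E. Tamer (2026). Stochastic potential choices and outcomes. arXiv:2607.21413.

DiNardo, J. and D. S. Lee (2011). Program evaluation and research designs. In \emph{Handbook of Labor Economics}, Vol.~4A. Elsevier.

Dubins, L. E. and L. J. Savage (1965). A Tchebycheff-like inequality for stochastic processes. \emph{Proceedings of the National Academy of Sciences} 53, 274--275.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.

Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Annals of Mathematics} 49, 214--224.

Laage, L. (2024). A correlated random coefficient panel model with time-varying endogeneity. \emph{Journal of Econometrics} 242. arXiv:2003.09367.

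Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. \emph{American Economic Review} 80, 319--323.

Marx, P., E. Tamer and X. Tang (2024). Heterogeneous treatment effects via dynamic panel data methods. arXiv:2410.19060.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. \emph{Proceedings of the American Mathematical Society} 109, 517--522.

Murtazashvili, I. and J. M. Wooldridge (2008). Fixed effects instrumental variables estimation in correlated random coefficient panel data models. \emph{Journal of Econometrics} 142, 539--552.

Navjeevan, M., R. Pinto and A. Santos (2023). Identification and estimation in a class of potential outcomes models. arXiv:2310.05311.

Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8, 171--176.

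Small, D. S., Z. Tan, R. R. Ramsahai, S. A. Lorch and M. A. Brookhart (2017). Instrumental variable estimation with a stochastic monotonicity assumption. \emph{Statistical Science} 32, 561--579.

Sojitra, R. B. and V. Syrgkanis (2024). Dynamic local average treatment effects. arXiv:2405.01463.

Tian, K., W. Kong and G. Valiant (2017). Learning populations of parameters. \emph{Advances in Neural Information Processing Systems} 30.

Vinayak, R. K., W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. \emph{Proceedings of the 36th International Conference on Machine Learning}.

}
\end{document}
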